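# The label cost of recalibrating conformal predictors under covariate shift when labels depend on a few unknown directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrating a conformal predictor takes a number of labeled examples that does not grow with the dimension $d$. Under covariate shift, the standard remedies are much more expensive: reweighting requires the source and target to overlap, and learning the label distribution requires order $d$ labels. We show that both can be avoided. Suppose that the label distribution is a Lipschitz function of $k$ unknown linear features, the source features contain independent Gaussian noise, second moments are bounded in every direction, and the scores have no atoms. Then a black-box conformal predictor can be recalibrated to any target at Wasserstein distance $\rho$ from $O(1+\rho^2)$ labeled source examples and $O(d)$ unlabeled examples from each domain. No target labels are used, and the likelihood ratio need not exist. The constants are independent of $d$ and $\rho$, but exponential in a polynomial of $k$, the inverse accuracy and the regularity parameters. Both orders are optimal in the worst case, whereas every predictor that reweights the calibration set without looking at its labels can need $e^{\Omega(\rho^2)}$ labels. The results concern sample sizes, and our method is not computationally efficient.

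## 1 Introduction

Take a fixed classifier that maps features $x\in\mathbb R^d$ to scores for $L$ classes, and treat it as a black box. A conformal predictor thresholds these scores to obtain a set $\mathcal C(x)$ with
$$\mathbb P[y\in\mathcal C(x)]\ge 1-\alpha. \tag{1}$$
If calibration and test data share a distribution, $O(\epsilon^{-2})$ labeled examples determine the threshold up to a coverage error of $\epsilon$, whatever the dimension.

Yilmaz and Heckel [YH22] asked how to reset the threshold for a new distribution from which only unlabeled examples are available. They question the standard likelihood-ratio correction for data as complex as images, and propose Quantile Thresholded Confidence (QTC) instead. They prove that it works in a two-dimensional model from [NAN21], in which an invariant feature determines the label and a binary spurious feature shifts.

We keep the premise that a few features determine the label distribution. We allow the data to be high-dimensional, the relevant directions to be unknown, all features to shift, and the classifier to be arbitrary. In this setting, the number of source labels needed for recalibration turns out to be governed by the size of the shift. The dimension affects only the number of unlabeled examples.

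**Organization and contributions.** Section 3 gives the model, in which the label distribution is the same Lipschitz function of $k$ unknown linear features in both domains. Section 4 introduces Surrogate Set Calibration (SSC), which achieves coverage with high probability under every shift in this model. Section 5 shows the following, for features with bounded second moments and scores without atoms.

- If the source contains Gaussian noise, SSC nearly closes the coverage gap with $O(1+\rho^2)$ labels and $O(d)$ unlabeled examples, for fixed accuracy and model parameters (Theorem 1). This follows from a bound in terms of the rank of the shift (Theorem 2).
- Neither order can be improved in the worst case (Theorem 3).
- For a Gaussian shift, label-independent reweighting, which includes weighted conformal prediction and QTC, needs exponentially more labels (Theorem 4).
- For each fixed source, target and classifier, given enough unlabeled data, SSC needs at most roughly the cube of the number of labels with which any method can calibrate at all levels (Theorem 5).

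**Related work.** Several methods adapt prediction sets from unlabeled target data [YH22, KZYT25], in the spirit of accuracy prediction [GBL+22]. Correia and Louizos [CL25] and Siahkali et al. [SVG26] bound the resulting coverage gap through optimal transport. Their bounds contain terms that do not vanish with more data.

Weighted conformal prediction [TBCR19, PDLB22] corrects a covariate shift with the likelihood ratio. Without structure on the labels, the optimal error from $m$ labels is of order $\sqrt{(1+\chi^2)/m}$, where $\chi^2$ is the chi-squared divergence of the shift [Pou26a, ICB+26]. This divergence is typically exponential in the number of shifted coordinates. Guarantees for estimated or clipped weights [AB25, WG26] need the ratio to be moderate on most of the target, and doubly robust methods [QDT23, YKT24] also assume overlap.

The closest works reweight only a projection of the features [SGCZ19, Pou26b]. Pournaderi [Pou26b] bounds the coverage loss by a leakage term that depends on the projection, which must be supplied or learned beforehand. For a black-box score, even a projection that determines the label distribution can leak. Our method does not select a projection, and it works with too few labels to learn the correct one.

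Several ingredients have precedents. Choosing linear statistics from unlabeled data by their worst-case imbalance is the idea of discrepancy minimization [MMR09]. Cai and Low [CL04] showed that a linear functional can be estimated over a union of convex models at a logarithmic price, and that linear estimators can be much worse. Shifts confined to a subspace appear in [NR22], and Kong and Valiant [KV18] estimate attainable accuracy with too few samples to learn. The proof of Theorem 5 replaces a multi-sample test by one-sample statistics, as is done for statistical queries in [FG17].

## 2 Background on conformal prediction

Let $L\ge2$ and $[L]=\{1,\dots,L\}$. A conformal predictor is specified by a real-valued score $s(x,\ell)$ through the nested sets
$$\mathcal C(x,\tau)=\{\ell\in[L]: s(x,\ell)\le\tau\}.$$
For Thresholded Prediction Sets (TPS) [SLW19], the score is $1-\pi_\ell(x)$, where $\pi_\ell$ is the classifier's probability estimate. Randomized scores such as that of Adaptive Prediction Sets [RSC20] are covered by appending an independent Gaussian coordinate to $x$. Without a shift, $\tau$ is an empirical quantile of the calibration scores.

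We call a predictor *weighted* if it uses the threshold
$$\hat\tau=\inf\Big\{\tau:\sum_{j=1}^m w_j\mathbf 1\{s(x_j,y_j)\le\tau\}\ge c\Big\}, \tag{2}$$
where the weights $w_j\ge0$ and the level $c$ do not depend on the labels. They may depend on all observed features, the test point, the two feature distributions, and independent randomness. The predictor of [TBCR19] has this form, with exact weights or with weights estimated from unlabeled data. So does QTC, which uses equal weights and computes $c$ from the classifier's confidences.

## 3 Failures of the standard corrections and problem statement

Let the source be $\mathcal N(0,I_d)$, and let the target contract the first $r$ coordinates by a constant factor. Suppose that the label depends on one unknown direction. The squared Wasserstein distance is of order $r$. A typical target point lies in a region of source probability $e^{-\Omega(r)}$, so a calibration set of moderate size contains no example that resembles it. Learning the label distribution takes order $d$ labels. For $r\ll m\ll\min\{d,e^{r/16}\}$, both routes are therefore closed (Theorems 3 and 4). We will see that recalibration is nevertheless possible.

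**Model.** Let $\mathcal P$ and $\mathcal Q$ be the source and target distributions of the features. In both domains, the label is drawn from $f^*(x)$, a probability vector on $[L]$. The *labeling function* $f^*$ lies in a known class $\mathcal F$. For $k\ge1$ and $\lambda\ge1$, let $\mathcal F(k,\lambda)$ consist of all functions
$$f(x)=g(\langle\theta_1,x\rangle,\dots,\langle\theta_k,x\rangle),\qquad \|\theta_i\|_2\le1,\qquad \mathrm{TV}(g(a),g(a'))\le\lambda\|a-a'\|_1 .$$
Both the directions and the link $g$ are unknown. We write $f(A\mid x)=\sum_{\ell\in A}f_\ell(x)$. The target coverage under $f$ is
$$F_f(\tau)=\mathbb E_{x'\sim\mathcal Q}\,f(\mathcal C(x',\tau)\mid x').$$

**Problem statement.** We observe $n$ independent source examples, of which $m\le n$ are labeled, and $n$ independent unlabeled target examples $x_1',\dots,x_n'$. For $0<\epsilon<\alpha<1$ and $0<\delta<1$, we call a threshold $\hat\tau$ computed from these data *$(\epsilon,\delta)$-accurate* if
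$$\mathbb P\big[1-\alpha\le F_{f^*}(\hat\tau)\le1-\alpha+\epsilon\big]\ge1-\delta. \tag{3}$$
We ask how large $m$ and $n$ have to be.

Throughout, $C$ is a sufficiently large universal constant whose value may change between occurrences. Suprema over $\mathcal F$ are assumed measurable, which holds for subclasses of $\mathcal F(k,\lambda)$ by separability.

## 4 Method

SSC measures the source coverage of artificial prediction sets. It chooses them so that their source coverage determines the target coverage of the real predictor. Its only parameters are $\alpha$, $\delta$ and $\mathcal F$.

First shuffle the source examples $x_1,\dots,x_n$, so that the labeled indices form a uniformly random set $J\subseteq[n]$ of size $m$. A *surrogate* is a list $A=(A_1,\dots,A_n)$ of subsets of $[L]$, one for each source example. Define
$$\hat G_A(f)=\frac1n\sum_{j=1}^n f(A_j\mid x_j),\qquad \hat F_f(\tau)=\frac1n\sum_{j=1}^n f(\mathcal C(x_j',\tau)\mid x_j'),\qquad t(N)=\sqrt{\frac{\log(8N/\delta)}{2m}} .$$

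**Step 1, choice of the surrogates from unlabeled examples.** The *width* of a nonempty collection $\mathcal A$ of surrogates is
$$\Delta(\mathcal A)=\sup\Big\{\hat F_f(\tau)-\hat F_{f'}(\tau):\ \tau\in\mathbb R,\ f,f'\in\mathcal F,\ \max_{A\in\mathcal A}|\hat G_A(f)-\hat G_A(f')|\le2t(|\mathcal A|)\Big\}.$$
There are finitely many collections. Choose one of minimal width, without using $J$ or any label.

**Step 2, calibration.** Keep the labeling functions that agree with the observed coverage of every surrogate:
$$\hat{\mathcal F}=\Big\{f\in\mathcal F:\ \Big|\hat G_A(f)-\frac1m\sum_{j\in J}\mathbf 1\{y_j\in A_j\}\Big|\le t(|\mathcal A|)\ \text{ for all }A\in\mathcal A\Big\}.$$
With $t_0=\sqrt{\log(4/\delta)/(2n)}$, output
$$\hat\tau=\inf\{\tau:\hat F_f(\tau)\ge1-\alpha+t_0\ \text{ for all }f\in\hat{\mathcal F}\}.$$
If $\hat{\mathcal F}$ is empty or no such $\tau$ exists, output $\hat\tau=\infty$.

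## 5 Theoretical results

All proofs are in the appendix. Coverage requires no assumption on the two feature distributions.

**Proposition 1.** *For all $\mathcal P,\mathcal Q$, all scores and all $f^*\in\mathcal F$, SSC satisfies $F_{f^*}(\hat\tau)\ge1-\alpha$ with probability at least $1-\delta/2$.*

To control overcoverage we use the following condition.

**Assumption 1.** Under both $\mathcal P$ and $\mathcal Q$, $\mathbb E[xx^T]\preceq I_d$. Under $\mathcal Q$, the score $s(x,\ell)$ has no atoms for any $\ell$.

### 5.1 The number of labels is set by the size of the shift

The Wasserstein distance $W_2$ between two distributions is the minimum of $(\mathbb E\|x'-x\|_2^2)^{1/2}$ over their couplings.

**Theorem 1.** *Let Assumption 1 hold and $f^*\in\mathcal F\subseteq\mathcal F(k,\lambda)$. Suppose that $\mathcal P$ is the convolution of an arbitrary distribution with $\mathcal N(0,\sigma^2I_d)$, where $\sigma>0$. Let $\rho=W_2(\mathcal P',\mathcal Q)$ for some distribution $\mathcal P'\le b\,\mathcal P$, for example $\mathcal P'=\mathcal P$ and $b=1$. Then SSC is $(\epsilon,\delta)$-accurate whenever*
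$$m\ge K(1+\rho^2),\qquad n\ge Kd,\qquad\text{where}\quad K=L\log(2/\delta)\exp\Big(\frac{Ck^3\lambda b}{\sigma^2\epsilon}\Big).$$

The shift may thus reweight subpopulations by a factor of at most $b$ and then move the examples in any way. The target may be singular with respect to the source. SSC is not told $\rho$, $b$ or $\sigma$.

Some spread in the source is necessary. If the source lies in a hyperplane and the target lies off it, no number of source labels determines the target labels. For a standard Gaussian source, Talagrand's inequality $W_2^2(\mathcal P,\mathcal Q)\le2\,\mathrm{KL}(\mathcal Q\|\mathcal P)$ [Tal96] shows that $O(1+\mathrm{KL})$ labels suffice.

To see why the theorem holds, return to the example of Section 3. Let $U$ be the line spanned by the first $r$ coordinates of the unknown direction. If $U$ were known, we could contract each calibration example in the other $r-1$ shifted directions, which does not affect its label. The remaining shift is along $U$, so it can be corrected by bounded weights. Running the black box on the modified examples gives a surrogate.

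Since $U$ is unknown, we include a surrogate for each of $e^{O(r)}$ candidate planes. A union bound over them costs $O(r)$ labels. Any two labeling functions have their lines close to a common candidate plane, and its surrogate is correct for both. If they agree on that surrogate, they agree on the target coverage, even if they are far apart as functions.

The general form of this argument uses the following notion.

**Definition 1.** The shift has *rank $r$, overlap $B\ge1$ and slack $\eta\ge0$* if there is an $r$-dimensional subspace $V$ with the following property. For every subspace $U\subseteq V$ of dimension at most $2k$, there is a random pair $(z,x')$ such that $x'\sim\mathcal Q$, the law of $z$ is at most $B\,\mathcal P$, and
$$\mathbb E\min\{1,|\langle\theta,x'-z\rangle|\}\le\eta\qquad\text{for all }\theta\in U\oplus V^\perp\text{ with }\|\theta\|_2\le1 .$$

For $\eta=0$, this says that the projections of $\mathcal Q$ and $\mathcal P$ onto each $U\oplus V^\perp$ have likelihood ratio at most $B$. The model analyzed in [YH22] has a bounded likelihood ratio and hence rank zero. After rescaling, it falls within our setting whenever its margin is positive.

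**Theorem 2.** *Let Assumption 1 hold and $f^*\in\mathcal F\subseteq\mathcal F(k,\lambda)$. Suppose that the shift has rank $r$, overlap $B$ and slack $\eta\le\epsilon/(16k\lambda)$. Put $\Lambda=Ck\lambda B/\epsilon$. Then SSC is $(\epsilon,\delta)$-accurate whenever*
$$m\ge\frac{CB^2}{\epsilon^2}\Big(kr\log\Lambda+\log\frac{L}{\epsilon\delta}\Big),\qquad n\ge\frac{Ck^3B^2}{\epsilon^2}\Big((d+L\Lambda^{2k})\log\Lambda+\log\frac1\delta\Big).$$

Theorem 1 follows because a noisy source forces every shift of size $\rho$ to have rank $O(\rho^2/\eta^2)$, with an overlap that depends on neither $\rho$ nor $d$ (Lemma 3).

### 5.2 Lower bounds

In this subsection, $L=2$, $k=1$, $\alpha<1/2$ and $\mathcal P=\mathcal N(0,I_d)$. The predictor is TPS for the classifier $\pi_2(x)=\Phi(x^{(d)})/2$, where $x^{(d)}$ is the last coordinate and $\Phi$ is the standard normal distribution function. All targets satisfy Assumption 1.

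**Theorem 3.** *(a) For $1\le r<d$, there is a target with $W_2^2(\mathcal P,\mathcal Q)=r/4$, rank $r$, overlap $4$ and slack $0$ such that any method that is $(\epsilon,1/3)$-accurate for all $f^*\in\mathcal F(1,1)$ has*
$$\epsilon\ge\frac{\alpha}{50}\min\{1,\sqrt{r/m}\}.$$
*This holds even if the method knows $\mathcal P$ and $\mathcal Q$.*

*(b) Let $d\ge2$ and $m\le d$. Any method that is $(\epsilon,1/3)$-accurate for all $f^*\in\mathcal F(1,1)$ and all targets with $W_2^2(\mathcal P,\mathcal Q)\le2$, rank $0$, overlap $2$ and slack $0$ has*
$$\epsilon\ge\frac{\alpha}{50}\min\{1,\sqrt{d/n}\}.$$

Fix $\epsilon<\alpha/50$ and let $2\le\rho^2\le d$. By Theorems 1 and 3, order $\rho^2$ labels and order $d$ examples are necessary and sufficient for recalibration over the Wasserstein ball of radius $\rho$. The term $r/\epsilon^2$ in Theorem 2 is optimal up to the logarithm. So is the term $d/\epsilon^2$ when $m\le d$.

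The proof of (b) also shows that $m\le d$ labels cannot reliably distinguish pure label noise from a signal of constant strength. For $1+\rho^2\ll m\le d$, SSC therefore recalibrates although $f^*$ cannot in general be learned.

**Theorem 4.** *For every $\zeta\in(0,1)$, there are $\lambda$ and $B$, depending only on $\alpha$ and $\zeta$, with the following property. For $3\le r<d$, there is a Gaussian target with $W_2^2(\mathcal P,\mathcal Q)\le r$, rank $r$, overlap $B$ and slack $0$ such that, if*
$$m\le\tfrac{\zeta}{4}\,e^{r/16},$$
*then every weighted predictor (2) that satisfies (1) on the target for all $f^*\in\mathcal F(1,\lambda)$ outputs both labels with probability at least $1-\alpha-\zeta$ when $f_2^*\equiv\alpha/2$. The probabilities are over the data and the test example, and $n$ is arbitrary.*

When $f_2^*\equiv\alpha/2$, the classifier has accuracy $1-\alpha/2$. A weighted predictor is then hardly better than the rule that ignores the input and returns all labels with probability $1-\alpha$. By Theorem 2 with $\epsilon<\alpha/2$, SSC with $O(r)$ labels and $O(d)$ unlabeled examples returns sets of size at most one, with high probability.

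### 5.3 Near-optimality for each shift

A particular shift may be easy for reasons unrelated to its rank. SSC adapts to any such reason at a polynomial price.

**Theorem 5.** *Fix $\mathcal P$, $\mathcal Q$ and a score satisfying Assumption 1, and fix $\mathcal F\subseteq\mathcal F(k,\lambda)$. Suppose that for each level $a\in(0,1)$, some method that knows $\mathcal P$ and $\mathcal Q$ and sees $m_0\ge1$ labeled source examples outputs $\hat\tau_a$ with*
$$\mathbb P\big[|F_{f^*}(\hat\tau_a)-a|\le\epsilon/8\big]\ge2/3\qquad\text{for all }f^*\in\mathcal F.$$
*Then SSC is $(\epsilon,\delta)$-accurate for all $f^*\in\mathcal F$ whenever*
$$m\ge Cm_0^2\Big(m_0\log L+\log\frac1{\epsilon\delta}\Big),\qquad n\ge K'd .$$
*Here $K'$ depends only on $m_0,k,\lambda,L,\epsilon,\delta$, and is polynomial in $m_0$ when the others are fixed.*

## 6 Conclusion

For labels that are a Lipschitz function of a few linear features, and for a noisy source under Assumption 1, we determined the worst-case sample sizes for recalibration at a fixed small accuracy. The number of source labels scales with the squared Wasserstein size of the shift, and the number of unlabeled examples scales with the dimension. Label-independent reweighting can be exponentially worse.

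SSC is an exhaustive search, and its constants are large when $k$ is large. We have not optimized them. Computational barriers for single-index models [DPLB24] suggest that an efficient version will need further assumptions on the link.

## A Proofs of Proposition 1 and Theorems 1 and 2

After proving coverage, we reduce accuracy to the existence of a small family of informative set functions. We then construct this family.

### A.1 Proof of Proposition 1

Condition on all features, which fixes $\mathcal A$. For $A\in\mathcal A$, the variables $\mathbf 1\{y_j\in A_j\}$ are independent with means $p_j=f^*(A_j\mid x_j)$, and $J$ is independent of them. Let $\bar p=\hat G_A(f^*)$. For $u\in\mathbb R$, Maclaurin's inequality for elementary symmetric means gives
$$\mathbb E\exp\Big(u\sum_{j\in J}\mathbf 1\{y_j\in A_j\}\Big)=\mathbb E_J\prod_{j\in J}(1-p_j+p_je^u)\le(1-\bar p+\bar pe^u)^m .$$
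The right side is a binomial moment generating function, so Hoeffding's bound applies. A union bound gives
$$\mathbb P[f^*\notin\hat{\mathcal F}]\le2|\mathcal A|e^{-2m\,t(|\mathcal A|)^2}=\delta/4.$$

Let $\tau^*=\min\{\tau:F_{f^*}(\tau)\ge1-\alpha\}$. If $f^*\in\hat{\mathcal F}$ and $\hat\tau<\tau^*$, then the left limit $\hat F_{f^*}(\tau^*-)$ is at least $1-\alpha+t_0$. This limit is an average of $n$ independent $[0,1]$-valued variables with mean at most $1-\alpha$. The event therefore has probability at most $e^{-2nt_0^2}=\delta/4$. Hence
$$\mathbb P\big[f^*\in\hat{\mathcal F}\ \text{ and }\ F_{f^*}(\hat\tau)\ge1-\alpha\big]\ge1-\delta/2. \tag{4}$$
This proves the proposition. ∎

### A.2 A sufficient condition for accuracy

For $\gamma,\delta\in(0,1)$, define
$$n_0(\gamma,\delta)=\frac{Ck^2}{\gamma^2}\Big[\Big(d+L\Big(\frac{Ck\lambda}{\gamma}\Big)^{2k}\Big)\log\frac{Ck\lambda}{\gamma}+\log\frac1\delta\Big].$$

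**Lemma 1.** *Let $(x_j,A_j)$ be independent and identically distributed, with $A_j\subseteq[L]$ and $\mathbb E[x_jx_j^T]\preceq I_d$. If $n\ge n_0(\gamma,\delta)$, then with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F(k,\lambda)}\Big|\frac1n\sum_{j=1}^nf(A_j\mid x_j)-\mathbb Ef(A_1\mid x_1)\Big|\le\gamma .$$

*Proof.* Put $R^2=32k/\gamma$ and $\nu=\gamma/(16k\lambda R)$. Take a $\nu$-net of the unit ball with at most $(3/\nu)^d$ points.

Partition $[-R,R]^k$ into at most $(Ck\lambda/\gamma)^{2k}$ cells of $\ell_1$-diameter at most $\gamma/(32\lambda)$. Take a $\gamma/32$-net of the probability simplex in total variation, with at most $(C/\gamma)^L$ points. Consider the links that are constant on each cell, with values in this net, and that take one fixed value outside the cube. Every admissible link is within $\gamma/16$ of one of them on the cube.

Combining these links with $k$ net directions gives a finite class $\tilde{\mathcal F}$. By Hoeffding's inequality and a union bound, the deviation is at most $\gamma/2$ for all $\tilde f\in\tilde{\mathcal F}$, with probability at least $1-\delta/2$.

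For a unit vector $v$, the set $\{|\langle v,x\rangle|>R\}$ has probability at most $\gamma/(32k)$ and is a union of two halfspaces. With probability at least $1-\delta/2$, the empirical and true masses of all halfspaces differ by at most $C\sqrt{(d+\log(2/\delta))/n}$, by the Vapnik–Chervonenkis theorem [SB14, Ch. 6]. On that event, each of these sets has empirical mass at most $\gamma/(16k)$.

Given $f$, let $\tilde f$ use the nearest net directions $\tilde\theta_i$ and an approximating link. Suppose that $|\langle v,x\rangle|\le R$ for the at most $2k$ unit vectors parallel to the $\tilde\theta_i$ and the $\theta_i-\tilde\theta_i$. Then
$$\mathrm{TV}(f(x),\tilde f(x))\le k\lambda\nu R+\gamma/16=\gamma/8.$$
The remaining $x$ have true and empirical mass at most $\gamma/8$. Replacing $f$ by $\tilde f$ thus changes each of the two averages by at most $\gamma/4$. ∎

We next discretize the threshold. By Assumption 1, $Z(\tau)=\mathbb E_{\mathcal Q}|\mathcal C(x',\tau)|$ increases continuously from $0$ to $L$. The increments of every $F_f$ are bounded by those of $Z$, so $F_f$ is continuous.

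Let $T=\lceil16L/\epsilon\rceil$, and choose a grid $\mathcal T$ of $T-1$ thresholds at which $Z$ takes the values $iL/T$, $0<i<T$. Every $F_f$ increases by at most $\epsilon/16$ on each of the $T$ resulting intervals. By monotonicity, every distribution function $H$ satisfies
$$\sup_\tau|H(\tau)-F_f(\tau)|\le\max_{\tau\in\mathcal T}|H(\tau)-F_f(\tau)|+\epsilon/16. \tag{5}$$

A *set function* $A$ assigns to each $x$ a possibly random subset $A(x)\subseteq[L]$. Its source coverage is $G_A(f)=\mathbb E_{x\sim\mathcal P}f(A(x)\mid x)$.

**Lemma 2.** *Let Assumption 1 hold and $f^*\in\mathcal F\subseteq\mathcal F(k,\lambda)$. Suppose that there are $t\in(0,1]$ and set functions $A^1,\dots,A^N$ such that, for all $f,f'\in\mathcal F$,*
$$\max_i|G_{A^i}(f)-G_{A^i}(f')|\le t\quad\Longrightarrow\quad\max_{\tau\in\mathcal T}|F_f(\tau)-F_{f'}(\tau)|\le\epsilon/2. \tag{6}$$
*Let $\gamma=\min\{t/4,\epsilon/16\}$. Then SSC is $(\epsilon,\delta)$-accurate if*
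$$m\ge8t^{-2}\log(8N/\delta)\qquad\text{and}\qquad n\ge n_0\Big(\gamma,\frac{\delta}{2(N+T)}\Big).$$

*Proof.* For the analysis only, evaluate each $A^i$ at $x_1,\dots,x_n$ with independent randomness. This gives a collection $\mathcal A_0$ of at most $N$ surrogates, and $2t(|\mathcal A_0|)\le t/2$.

Apply Lemma 1 to each $A^i$ on the source, and to $\mathcal C(\cdot,\tau)$ on the target for each $\tau\in\mathcal T$. With probability at least $1-\delta/2$, all deviations are at most $\gamma$. On this event, (5) gives $\sup_\tau|\hat F_f-F_f|\le\epsilon/8$ for all $f\in\mathcal F$.

A pair $f,f'$ admissible in the definition of $\Delta(\mathcal A_0)$ satisfies the premise of (6), since $t/2+2\gamma\le t$. Because SSC minimizes the width, (5) and (6) yield
$$\Delta(\mathcal A)\le\Delta(\mathcal A_0)\le\frac\epsilon2+\frac\epsilon{16}+2\cdot\frac\epsilon8=\frac{13\epsilon}{16}.$$

Suppose that the event in (4) also holds, and choose $\tau^+$ with $F_{f^*}(\tau^+)=1-\alpha+\epsilon$. For every $f\in\hat{\mathcal F}$, the pair $f^*,f$ is admissible in the definition of $\Delta(\mathcal A)$. Hence
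$$\hat F_f(\tau^+)\ge1-\alpha+\epsilon-\frac\epsilon8-\frac{13\epsilon}{16}=1-\alpha+\frac{\epsilon}{16}\ge1-\alpha+t_0,$$
where the last step uses the bound on $n$. Thus $\hat\tau\le\tau^+$, and (3) follows. ∎

### A.3 Proof of Theorem 2

**Step 1: the set functions.** Let $\nu=\epsilon/(32k\lambda\sqrt B)$. Take a $\nu$-net of the unit ball of $V$ with at most $(3/\nu)^r$ points. Let $\mathcal U$ be the family of spans of $2k$ net points.

For $U\in\mathcal U$, take the pair $(z,x')$ from Definition 1, and let $h_U\le B$ be the density of $z$ with respect to $\mathcal P$. For $\tau\in\mathcal T$, define $A^{U,\tau}(x)$ as follows. With probability $h_U(x)/B$, draw $x'$ from its conditional law given $z=x$ and return $\mathcal C(x',\tau)$. Otherwise return the empty set. Then
$$B\,G_{A^{U,\tau}}(f)=\mathbb Ef(\mathcal C(x',\tau)\mid z). \tag{7}$$
There are $N\le T(3/\nu)^{2kr}$ such set functions.

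**Step 2: verification of (6).** Given $f,f'\in\mathcal F$, choose $U\in\mathcal U$ spanned by net points nearest to the projections onto $V$ of their $2k$ directions. Each of these directions $\theta$ is within $\nu$ of its orthogonal projection onto $U\oplus V^\perp$. Since $\mathbb E[zz^T]\preceq BI_d$,
$$\mathbb E\min\{1,|\langle\theta,x'-z\rangle|\}\le\eta+\nu(1+\sqrt B)\le\frac{\epsilon}{8k\lambda}.$$
As $\lambda\ge1$, we have
$$\mathrm{TV}(f(x'),f(z))\le\lambda\sum_{i=1}^k\min\{1,|\langle\theta_i,x'-z\rangle|\}.$$
Together with (7), this gives $|B\,G_{A^{U,\tau}}(f)-F_f(\tau)|\le\epsilon/8$ for all $\tau\in\mathcal T$. The same bound holds for $f'$ with the same $U$. Therefore (6) holds with $t=\epsilon/(4B)$.

Lemma 2 now applies with $\gamma=\epsilon/(16B)$. Since $\log N\le\log T+2kr\log\Lambda$ and $r\le d$, its conditions follow from those of the theorem. ∎

### A.4 Proof of Theorem 1

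**Lemma 3.** *Under the assumptions of Theorem 1, let $\eta\in(0,1)$, $\kappa=\eta/4$ and $R^2=8kb/\kappa$. Then the shift has rank at most $\rho^2/\kappa^2$, slack $\eta$ and overlap $B=b+B_1$, where*
$$B_1=\kappa^{-1}b^2(1+2R/\kappa)^{4k}e^{R^2/\sigma^2}.$$

*Proof.* **Step 1: the subspace.** Let $(x,x')$ be an optimal coupling of $\mathcal P'$ and $\mathcal Q$, and put $u=x'-x$. The matrix $\mathbb E[uu^T]$ has trace $\rho^2$ and operator norm at most $(1+\sqrt b)^2\le4b$. Let $V$ be spanned by its eigenvectors with eigenvalue above $\kappa^2$. Then $\dim V\le\rho^2/\kappa^2$, and
$$\mathbb E|\langle\theta,u\rangle|\le\kappa\qquad\text{for }\theta\in V^\perp,\ \|\theta\|_2\le1. \tag{8}$$

**Step 2: moving the source along $U$ only.** Fix $U\subseteq V$ of dimension at most $2k$, and write $\Pi_U$ for the orthogonal projection. Since $\mathbb E\|\Pi_Uu\|_2^2\le8kb$, we have $\|\Pi_Uu\|_2\le R$ with probability at least $1-\kappa$.

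Let $\mathcal V\ni0$ be a $\kappa$-net of the radius-$R$ ball of $U$, contained in that ball, with $|\mathcal V|\le(1+2R/\kappa)^{2k}$. Let $v$ be the net point nearest to $\Pi_Uu$ if $\|\Pi_Uu\|_2\le R$, and let $v=0$ otherwise. Although $v$ depends on $x$, the law of $x+v$ is at most $b\sum_{w\in\mathcal V}\mathcal P_w$, where $\mathcal P_w$ is the translate of $\mathcal P$ by $w$.

**Step 3: the overlap.** The source has the positive density $p(a)=\mathbb E\varphi_\sigma(a-x_0)$, where $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2I_d)$ and $x_0$ is some random vector. By the Cauchy–Schwarz inequality,
$$\int\frac{p(a-w)^2}{p(a)}\,da\le\mathbb E\int\frac{\varphi_\sigma(a-w-x_0)^2}{\varphi_\sigma(a-x_0)}\,da=e^{\|w\|_2^2/\sigma^2}.$$
Let $h$ be the density of $x+v$ with respect to $\mathcal P$. The triangle inequality in $L^2(\mathcal P)$ gives
$$\mathbb Eh(x+v)=\int h^2\,d\mathcal P\le b^2|\mathcal V|^2e^{R^2/\sigma^2}\le\kappa B_1 .$$
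So $h(x+v)\le B_1$ with probability at least $1-\kappa$. Set $z=x+v$ in that case and $z=x$ otherwise. The law of $z$ is at most $(B_1+b)\mathcal P$.

**Step 4: the slack.** Let $\theta\in U\oplus V^\perp$ with $\|\theta\|_2\le1$. Outside the two exceptional events above, which have total probability at most $2\kappa$,
$$\langle\theta,x'-z\rangle=\langle\Pi_U\theta,\Pi_Uu-v\rangle+\langle\Pi_{V^\perp}\theta,u\rangle,$$
and the first term is at most $\kappa$ in absolute value. By (8), $\mathbb E\min\{1,|\langle\theta,x'-z\rangle|\}\le4\kappa=\eta$. ∎

To prove Theorem 1, take $\eta=\epsilon/(16k\lambda)$. Assumption 1 forces $\sigma\le1$, so Lemma 3 gives
$$r\le\frac{Ck^2\lambda^2\rho^2}{\epsilon^2},\qquad \log B\le\frac{Ck^2\lambda b}{\sigma^2\epsilon}.$$
Substituting these bounds in Theorem 2 gives the stated value of $K$. ∎

## B Proofs of Theorems 3 and 4

The scores are $s(x,1)=\Phi(x^{(d)})/2<1/2$ and $s(x,2)=1-\Phi(x^{(d)})/2>1/2$. In every construction below, $x^{(d)}$ is standard normal and independent of the other coordinates and the label. Let $q$ be the target probability of label $2$. The miscoverage is then at least $q$ for $\tau<1/2$, and it equals $2q(1-\tau)_+$ for $\tau\ge1/2$.

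### B.1 Proof of Theorem 3

**Step 1: reduction to testing.** The null instance has $f_2\equiv1/2$, and thus $q=1/2$. The alternatives will share a value $q_1>1/2$.

A threshold that achieves coverage under an alternative satisfies $\tau\ge1-\alpha/(2q_1)$. Under the null, its miscoverage is at most $\alpha/(2q_1)\le\alpha-\alpha(q_1-1/2)$. If $\epsilon<\alpha(q_1-1/2)$, an $(\epsilon,1/3)$-accurate method therefore yields a test with both error probabilities at most $1/3$.

It thus suffices to find a mixture of alternatives whose data law is at total variation distance less than $1/3$ from the null. We can then conclude that
$$\epsilon\ge\alpha(q_1-1/2). \tag{9}$$

**Step 2: a second moment bound.** Let $\psi(u)=\cos u-e^{-1/2}$ and $\psi_\theta(x)=\psi(\langle\theta,x\rangle)$. For unit vectors with $\xi=\langle\theta,\theta'\rangle$, we have $\mathbb E_{\mathcal P}\psi_\theta=0$ and
$$0\le\mathbb E_{\mathcal P}[\psi_\theta\psi_{\theta'}]=e^{-1}(\cosh\xi-1)\le\xi^2/5,\qquad \mathbb E_{\mathcal P}\psi_\theta^2>0.19 .$$
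The alternatives have $f_2=1/2+a\psi_\theta$ with $0<a\le1/4$, so they lie in $\mathcal F(1,1)$. The direction $\theta$ is uniform on $\{\pm D^{-1/2}\}^D$, placed in the first $D<d$ coordinates.

A labeled example has likelihood ratio $1\pm2a\psi_\theta$. The product of the ratios for $\theta$ and $\theta'$ has null expectation $1+4a^2\mathbb E_{\mathcal P}[\psi_\theta\psi_{\theta'}]\le e^{a^2\xi^2}$.

For independent $\theta$ and $\theta'$, the variable $\xi$ is an average of $D$ independent signs. With $G$ standard normal and $0\le u\le D/4$,
$$\mathbb Ee^{u\xi^2}=\mathbb Ee^{\sqrt{2u}\,G\xi}\le\mathbb Ee^{uG^2/D}\le\sqrt2 .$$
Consequently, if the chi-squared divergence of the mixture from the null satisfies $1+\chi^2\le\mathbb Ee^{u\xi^2}$ with $u\le D/4$, the total variation distance is at most $\frac12(\sqrt2-1)^{1/2}<1/3$.

**Part (a).** Let $\mathcal Q$ be obtained from $\mathcal P$ by halving the first $r$ coordinates. Then $W_2^2=r/4$. With $V$ the span of those coordinates, the likelihood ratio on each $U\oplus V^\perp$ is at most $2^{\dim U}\le4$.

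Take $D=r$ and $a=\frac14\min\{1,\sqrt{r/m}\}$. The unlabeled data have the same law in all instances, so Step 2 applies with $u=ma^2\le r/16$. Since
$$q_1-1/2=a(e^{-1/8}-e^{-1/2})\ge a/4,$$
the claim follows from (9).

**Part (b).** Take $D=d-1$, $a=1/4$ and $c=\frac12\min\{1,\sqrt{d/n}\}$. The null target is $\mathcal P$. The alternative target has density $1+c\psi_\theta\in[0,2]$ with respect to $\mathcal P$, so it has rank zero and overlap $2$.

This target differs from $\mathcal P$ only along $\theta$, where it has mean zero and second moment $1-ce^{-1/2}$. Hence Assumption 1 holds, and coupling that coordinate independently gives $W_2^2\le2$.

Each target example contributes a factor of at most $e^{c^2\xi^2/5}$ to the second moment. Step 2 therefore applies with
$$u=\frac m{16}+\frac{nc^2}5\le\frac d{16}+\frac d{20}\le\frac{d-1}4 .$$
Finally, $q_1-1/2=\frac c4\mathbb E_{\mathcal P}\psi_\theta^2\ge\frac1{50}\min\{1,\sqrt{d/n}\}$, and (9) gives the claim. Taking $c=0$ instead gives the remark on learning $f^*$ in Section 5.2. ∎

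### B.2 Proof of Theorem 4

Let $\lambda=64/(\alpha\zeta^2)$ and $\kappa=\zeta/(4\lambda)$. Obtain $\mathcal Q$ from $\mathcal P$ by multiplying the first $r$ coordinates by $\kappa$. This shift has $W_2^2\le r$, rank $r$, overlap $\kappa^{-2}$ and slack zero.

Write $\mathbb P_0$ for the instance $f_2\equiv\alpha/2$. Write $\mathbb P_1$ for the mixture of the instances
$$f_2(x)=(1-\lambda|\langle\theta,x\rangle|)_+,$$
where $\theta$ is uniform on the unit sphere of the first $r$ coordinates. All features have the same joint law under $\mathbb P_0$ and $\mathbb P_1$, and they are independent of $\theta$.

Let $E$ be the event that the set at the test point $x'$ contains label $2$, in which case it contains both labels. Under $\mathbb P_1$, the test label equals $1$ with probability at most $\lambda\kappa=\zeta/4$. Coverage therefore implies
$$\mathbb P_1[E]\ge1-\alpha-\zeta/4. \tag{10}$$

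**Step 1: label $2$ is rare at every calibration point.** The chi-squared tail bound $\mathbb P[\chi_r^2\le r/2]\le e^{-r/16}$ shows that, with probability at least $1-\zeta/4$, the first $r$ coordinates of all $m$ calibration points have squared norm at least $r/2$. Condition on all features, including $x'$, and on the predictor's randomness, and suppose that this event holds.

For $r\ge3$, a coordinate of a uniform unit vector has density at most $\sqrt{r/(2\pi)}$. With $e_j=\mathbf 1\{y_j=2\}$, it follows that
$$\mathbb P_1[e_j=1]\le\mathbb P\big[|\langle\theta,x_j\rangle|\le1/\lambda\big]\le2/\lambda .$$

**Step 2: comparison of the two instances.** By (2), $E$ is the event
$$\sum_jw_j\mathbf 1\{s(x_j,2)\ge s(x',2)\}\,e_j>\sum_jw_j-c .$$
If the right side is negative, $E$ is certain under both laws. Otherwise, since the left side takes finitely many values, we can rescale and truncate its coefficients to write $E=\{X\ge1\}$, where $X=\sum_ja_je_j$ and $a_j\in[0,1]$.

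Let $\mu=\frac\alpha2\sum_ja_j$. Under $\mathbb P_0$, $X$ has mean $\mu$ and variance at most $\mu$. There are two cases.

- If $\mu\ge8/\zeta$, Chebyshev's inequality gives $\mathbb P_0[E]\ge1-4/\mu\ge1-\zeta/2$.
- If $\mu<8/\zeta$, Markov's inequality and Step 1 give $\mathbb P_1[E]\le4\mu/(\alpha\lambda)\le\zeta/2$.

In all cases, the conditional probabilities satisfy $\mathbb P_1[E]\le\mathbb P_0[E]+\zeta/2$. Removing the conditioning costs at most $\zeta/4$. With (10), this gives $\mathbb P_0[E]\ge1-\alpha-\zeta$. ∎

## C Proof of Theorem 5

We turn the given methods into set functions that satisfy (6).

**Step 1: a finite family of tests.** For $\tau\in\mathcal T$ and each multiple $a\in(0,1)$ of $\epsilon/8$, consider the test $\phi=\mathbf 1\{\hat\tau_a\le\tau\}$. There are at most $8T/\epsilon$ such tests.

Suppose that $F_f(\tau)-F_{f'}(\tau)>\epsilon/2$. Then some such $a$ satisfies
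$$F_{f'}(\tau)+\epsilon/8<a<F_f(\tau)-\epsilon/8.$$
By monotonicity, success of the method implies $\hat\tau_a<\tau$ under $f$ and $\hat\tau_a>\tau$ under $f'$. Hence
$$\mathbb E_f\phi-\mathbb E_{f'}\phi\ge1/3. \tag{11}$$

**Step 2: one example at a time.** Fix a test $\phi$ and a position $i\in[m_0]$. Let $\omega$ consist of the other $m_0-1$ labeled examples and the test's random seed. Define
$$A_\omega(x)=\{\ell:\phi=1\text{ when the $i$-th example is }(x,\ell)\},\qquad D_i(\omega)=G_{A_\omega}(f)-G_{A_\omega}(f').$$
Changing the labeling function from $f'$ to $f$ one example at a time gives
$$\mathbb E_f\phi-\mathbb E_{f'}\phi=\sum_{i=1}^{m_0}\int D_i\,d\nu_i, \tag{12}$$
where under $\nu_i$ the earlier examples are labeled by $f$ and the later ones by $f'$.

Let $\mu_0$ be the law of a source example with a uniformly random label. Let $\nu_0$ be the law of $\omega$ when its examples are drawn from $\mu_0$. Then $\nu_i\le L^{m_0-1}\nu_0$. Moreover, $D_i(\omega)$ is the inner product in $L^2(\mu_0)$ of the function $L(f-f')$, which has norm at most $L$, with the indicator of $A_\omega$, which has norm at most one.

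**Step 3: finitely many $\omega$ suffice.** Put $t=1/(8m_0)$ and $M=(16m_0L^{m_0})^2$. Draw $\omega_1,\dots,\omega_M$ independently from $\nu_0$.

We use two standard facts [SB14, Ch. 26]. The expected one-sided uniform deviation of a class is at most twice its Rademacher complexity, and composition with a $1$-Lipschitz function does not increase that complexity. The inner products in Step 2 have Rademacher complexity at most $L/\sqrt M$. Thus
$$\mathbb E\sup_{f,f'}\Big[\int(|D_i|-t)_+\,d\nu_0-\frac1M\sum_{l=1}^M(|D_i(\omega_l)|-t)_+\Big]\le\frac{2L}{\sqrt M}.$$
Fix a realization at which the supremum obeys this bound, and keep its $M$ set functions $A_{\omega_l}$. Doing so for every test and position gives $N\le8Tm_0M/\epsilon$ set functions, with
$$\log N\le C\big(m_0\log L+\log(1/\epsilon)\big).$$

Suppose that $f$ and $f'$ agree to within $t$ on all of them. The empirical sums then vanish, and for every test and position,
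$$\Big|\int D_i\,d\nu_i\Big|\le t+L^{m_0-1}\frac{2L}{\sqrt M}=\frac1{4m_0}.$$
By (12), $|\mathbb E_f\phi-\mathbb E_{f'}\phi|\le1/4$ for every test. This excludes (11) for both orderings of $f$ and $f'$, so (6) holds. Lemma 2 with $t=1/(8m_0)$ gives the stated bounds on $m$ and $n$. ∎
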